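\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{A Square-Root-Logarithmic Law for the Privacy Cost of Accurate Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private ADMM algorithm of Ding et al.\ (P-ADMM) lets its noise vanish so that the agents reach the exact model. Its privacy bound at accuracy $\alpha$ is of order at least $\alpha^{-2}$. Some loss is forced by the model itself, and we ask how much is forced by the communication alone. We study the membership of a fixed target record in distributed ridge regression, comparing only datasets with the same minimizer. Under zero-concentrated differential privacy (zCDP), which the analysis of P-ADMM uses, the optimal loss is $\Theta(\log(1/\alpha))$. Under $(\epsilon,\delta)$-differential privacy, for almost every target and a wide range of small $\delta$, it is $(\log(1/\alpha))^{1/2+o(1)}$. The upper bound comes from a protocol that transmits fractional parts with geometrically growing noise. The lower bound holds for arbitrary messages and any number of rounds, and it rests on the Freiman--Ruzsa theorem.
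\end{abstract}

\section{Introduction}
Institutions that train a model together without pooling their records must exchange messages, and an observer can use these messages to reconstruct the local objectives \cite{gade}. Ding et al.\ \cite{ding} address this risk with P-ADMM, a decentralized ADMM whose $k$-th broadcasts carry Gaussian noise with variance proportional to $R^k$, where $R<1$. By composing zero-concentrated differential privacy (zCDP) \cite{bun}, they obtain a privacy bound of order $R^{-K}$ after $K$ iterations. The output contains the last noise vector, so at accuracy $\alpha$ this bound is of order at least $\alpha^{-2}$.

No protocol can remove all of this growth, because an accurate output separates datasets with different minimizers. Such datasets underlie the impossibility theorem of Nozari et al.\ \cite{nozari}. What a better protocol could protect is the difference between datasets with the \emph{same} minimizer, on which a trusted curator has zero loss. He et al.\ \cite{he} introduced privacy under such an output constraint for record linkage. Wang and Nedi\'c \cite{wangnedic} combine exact convergence with a finite budget for objectives that behave alike near the optimum. For functions on finite domains, Kushilevitz \cite{kush} characterized when two parties can reveal nothing but the output, and Ada et al.\ \cite{ada} proved tradeoffs between approximate privacy and communication. These works do not determine how the loss beyond the output must grow with the accuracy.

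In this paper, we determine that growth for the membership of one target record in ridge regression. Write $L=\log(1/\alpha)$. Our contributions are the following.
\begin{itemize}
\item We show that every $\rho$-zCDP protocol has $\rho=\Omega(L)$, which randomized response attains. No redesign that keeps the zCDP accounting of \cite{ding} can do better.
\item For almost every target, we construct an $(\epsilon,\delta)$-private protocol with $\epsilon=O(\sqrt L+\log(1/\delta))$. It computes $L$ digits of the model and pays for only $O(\sqrt L)$ of them.
\item For the same targets and $\delta\le 1/L$, we prove $\epsilon\ge L^{1/2-o(1)}$ for every protocol. Hence the exponent $1/2$ is optimal for $e^{-\sqrt L}\le\delta\le1/L$.
\end{itemize}

The square root has an arithmetic origin. For transcendental $\lambda$, the least value of $|A+\lambda A|/|A|$ over sets of a given size is $\exp(\Theta(\sqrt{\log|A|}))$, by a construction of Konyagin and {\L}aba \cite{kl} and a theorem of Conlon and Lim \cite{conlon}. Our protocol is a Fourier-dual, interactive relative of that construction. Our Lemma~\ref{static} adapts to finite precision the approach of Sanders \cite{sanders08}, who bounded such sums with Freiman's theorem. The exponent $1/2$ in our lower bound uses a recent preprint of Raghavan \cite{raghavan}. With the earlier theorem of \cite{sanders13}, the same proof gives $1/6$.

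Section~\ref{setting} states the problem, collects the tools and treats zCDP. Section~\ref{protocol} presents the protocol, Section~\ref{lower} proves the lower bound, and Section~\ref{conclusion} concludes.

\section{Problem Setting and Preliminaries}\label{setting}
\subsection{Problem Setting}
There are $N\ge2$ agents on a connected network. They seek the minimizer $x^*\in\mathbb R^d$ of $\sum_if_i$, where
\[
f_i(x)=\tfrac12x^T(G_i+\theta_iyy^T)x-b_i^Tx .
\]
The matrices $G_i\succeq0$, with $G=\sum_iG_i\succ0$, and the target feature vector $y\ne0$ are public. The private input of agent $i$ is $(\theta_i,b_i)\in\{0,1\}\times\mathbb R^d$, where $\theta_i$ says whether it holds the target.

Giving agent $i$ the record $(y,z)$ adds $\frac12(y^Tx-z)^2$ to $f_i$ and turns $(0,b_i)$ into $(1,b_i+zy)$. The minimizer is unchanged exactly when $z=y^Tx^*$. In that case we call the two inputs \emph{neighbors}.

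Let $\nu=y^TG^{-1}y$, and let $a=\nu/(1+\nu)\in(0,1)$ be the \emph{leverage} of the target. Decompose
\[
b_i-\theta_i(y^Tx^*)y=w_i+u_iy,\qquad y^TG^{-1}w_i=0 .
\]
Then $x^*=G^{-1}\sum_i(w_i+u_iy)$ and $y^Tx^*=\nu\sum_iu_i$. It follows that $b_i=w_i+(1+\theta_i\nu)s_iy$, where
\begin{equation}\label{core}
s_i=u_i+\theta_i\,a\sum_{j\ne i}u_j .
\end{equation}
The matrix $B_\theta$ of the linear map (\ref{core}) has determinant $(1+\nu\sum_i\theta_i)\prod_i(1-a\theta_i)>0$. Thus inputs correspond bijectively to lists $(\theta_i,w_i,u_i)_i$, and agent $i$ knows exactly $(\theta_i,w_i,s_i)$. Neighbors share all $w_i$ and $u_i$ and differ in one bit $\theta_i$.

A \emph{protocol} is a finite sequence of messages $m_1,m_2,\dots$ with values in standard Borel spaces and a fixed order of senders. The law of each message depends only on the sender's input and the earlier messages. This covers private coins, which an agent can resample at each turn given its input and the past. We write $T_t=(m_1,\dots,m_t)$ and $T$ for the whole transcript. All agents see all messages, which on a network is arranged by forwarding.

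A protocol is \emph{$(\alpha,\delta)$-accurate} if some function $\hat x(T)$ satisfies $\|\hat x-x^*\|\le\alpha$ with probability at least $1-\delta$ whenever all $|u_i|\le1$. Logarithms are natural and $\alpha$ is sufficiently small. Constants may depend on $N,G,y$ and the exponents $\beta,\gamma$ below, but not on $\alpha$, $\delta$ or the protocol.

\subsection{Preliminaries}
\subsubsection{Generic Leverage}
Put $\lambda=a^2$. For a polynomial $\Phi$, let $\|\Phi\|_1$ be the sum of the absolute values of its coefficients.

\begin{definition}[\bf Generic Leverage]\label{generic}
The number $a$ is generic if there is $C$ with the following property. For all $\ell\ge1$ and $x\in[0,1]$, some $\Phi\in\mathbb Z[X]$ satisfies
\[
\deg\Phi\le C\sqrt\ell,\quad\|\Phi\|_1\le e^{C\sqrt\ell},\quad|\Phi(\lambda)-x|\le e^{-\ell}.
\]
\end{definition}

\begin{lemma}\label{dioph}
Almost every $a\in(0,1)$ is generic. Hence, for each $G$, almost every target $y$ has generic leverage.
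\end{lemma}
The proof is in the Appendix.

\subsubsection{Entropy}
We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The letter $Z$ denotes an independent standard Gaussian of the appropriate dimension. For a bounded real random variable $X$, let $H_r(X)=H(\lfloor X/r\rfloor)$. We use the standard estimates
\begin{align}
H_r(X)&=I(X;X+rZ)+O(1),\label{gauss}\\
H_r(X)&\le H_{r'}(X)+(\log(r'/r))_++O(1).\label{scales}
\end{align}
The value $H_r(X)$ changes by $O(1)$ if $X$ is translated, perturbed by $O(r)$, or multiplied by a fixed nonzero constant. It is $O(1)$ if $\mathrm{Var}\,X\le r^2$.

Taking $X$ and $X'$ independent, define the Ruzsa distance
\[
\dd(X,X')=H(\lfloor X\rfloor-\lfloor X'\rfloor)-\tfrac12H_1(X)-\tfrac12H_1(X').
\]
It is symmetric, obeys the triangle inequality, and is at least $\frac12|H_1(X)-H_1(X')|$ \cite{gmt}. Moreover, for $r\ge1$,
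\begin{equation}\label{coarse}
H_r(X)\le H_r(X')+2\dd(X,X')+O(1).
\end{equation}
To see this, take $X,X'$ integer-valued and let $F=\lfloor(X-X')/r\rfloor$. Conditioning on $X'$ gives $H(F)\ge H_r(X)-O(1)$. Conditioning on $X$ gives $H(X-X'\,|\,F)\ge H(X')-H_r(X')-O(1)$. Add the two bounds and use $H(X-X')-H(X')\le2\dd(X,X')$.

\subsubsection{Sumsets}
Let $X_A$ be uniform on the finite set $A$.

\begin{lemma}[{\cite[Proposition 1.2]{gmt}}]\label{toset}
If $X$ is bounded, $\kappa\ge1$ and $\dd(X,X)\le\kappa$, then some finite nonempty $A\subset\mathbb Z$ has $\dd(X,X_A)=O(\kappa)$ and $|A-A|\le e^{O(\kappa)}|A|$.
\end{lemma}
By Pl\"unnecke's inequality, also $|A+A|\le e^{O(\kappa)}|A|$.

A \emph{convex progression} of dimension $D$ is a set $P=\phi(\mathcal K\cap\mathbb Z^D)$, where $\mathcal K\subset\mathbb R^D$ is a symmetric convex body and $\phi:\mathbb Z^D\to\mathbb Z$ is a homomorphism. Let $P_t=\phi(t\mathcal K\cap\mathbb Z^D)$. By the usual packing argument, $(1+2t'/t)^D$ translates of $P_t$ cover $P_{t'}$.

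\begin{lemma}[{\cite{sanders13} for $\gamma>3$, \cite{raghavan} for $\gamma>1$}]\label{freiman}
For every $\gamma>1$ there is $C_\gamma$ with the following property. Let $A\subset\mathbb Z$ be finite and nonempty with $|A+A|\le e^\kappa|A|$, where $\kappa\ge1$, and let $D=C_\gamma\kappa^\gamma$. Then $A$ is covered by at most $e^D$ translates of a convex progression of dimension at most $D$ and size at most $e^D|A|$.
\end{lemma}

\subsection{Privacy Concerns}
As in \cite{ding}, the adversary reads every message and has unlimited side information and computing power. The agents share no secret key. The next definition is output-constrained in the sense of \cite{he} and concerns a fixed target, in the spirit of \cite{perinstance}.

\begin{definition}[\bf Privacy Beyond the Model]
Let $\PP,\PP'$ range over the laws of $T$ on ordered pairs of neighbors. A protocol is $(\epsilon,\delta)$-private if always $\PP(E)\le e^\epsilon\PP'(E)+\delta$ for all events $E$. It is $\rho$-zCDP if the R\'enyi divergence of each order $q>1$ from $\PP$ to $\PP'$ is always at most $q\rho$.
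\end{definition}

\begin{theorem}\label{zcdp}
Let $0<\delta\le1/2$. Every $(\alpha,\delta)$-accurate $\rho$-zCDP protocol has $\rho\ge L/12-O(1)$. Some such protocol has $\rho\le L+\log(1/\delta)+O(1)$.
\end{theorem}
\begin{proof}
For the upper bound, use randomized response \cite{warner}. Agent $i$ publishes $w_i$ and the pair $(\theta_i,s_i)$, with $s_i$ clipped to $[-N,N]$ and rounded to a multiple of $c\alpha$ for a small constant $c$. With probability $\delta/N$ it substitutes a uniformly random pair. Likelihood ratios between neighbors are $O(1/(\alpha\delta))$, which bounds all R\'enyi divergences.

For the lower bound, set all $w_i=0$ and give agents $3,\dots,N$ zero inputs. Index transcript laws by the pairs $(\theta_i,s_i)$ of agents 1 and 2. For a prefix of the transcript, let
\[
D_1=\sup_{u,v,s}\KL\big(\PP_{(0,u),(0,v)}\,\|\,\PP_{(1,s),(0,v)}\big),
\]
and define $D_2$ symmetrically.

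The log-likelihood ratio $F$ between the inputs $(0,u)$ and $(1,s)$ of agent 1 is a function of the prefix that does not involve the input of agent 2. With $s'=(s-u)/a+au$, the inputs $((0,u),(1,s'))$ and $((1,s),(1,s'))$ are neighbors. Order $q=3$ therefore gives $\E_{(0,u),(1,s')}e^{2F}\le e^{6\rho}$. By the Donsker--Varadhan inequality, $2\E_{(0,u),(0,v)}F\le6\rho+D_2$.

Hence $D_1\le3\rho+D_2/2$, and likewise $D_2\le3\rho+D_1/2$. Both start at zero and each message changes at most one of them, so both stay at most $6\rho$. For $v=0$ and $u$ uniform on $[0,1]$ we obtain $I(u;T)\le D_1\le6\rho$. Fano's inequality gives $I(u;T)\ge L/2-O(1)$.
\end{proof}

\section{Differentially Private Protocol}\label{protocol}
The protocol rests on one observation. Suppose that $a\xi u_j\bmod1$ is approximately public for all $j$. By (\ref{core}), agent $i$ can then approximate $\xi u_i\bmod1$ \emph{whichever value $\theta_i$ has}. Publishing this number with some noise costs a constant amount of privacy, however many digits it carries. Only the first fractional parts have to be paid for digit by digit.

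Let $\Xi=N\|G^{-1}y\|/\alpha$. By Definition~\ref{generic} with $e^\ell=8\Xi$, there is an integer $K=O(\sqrt L)$ such that each $x\in[0,1]$ has a polynomial $\Phi\in\mathbb Z[X]$ with
\begin{equation}\label{approx}
\deg\Phi\le K,\quad\|\Phi\|_1\le e^K,\quad|\Phi(a)-x|\le\frac1{8\Xi}.
\end{equation}
Define
\begin{gather*}
\Lambda=1+2NK+2\log\tfrac2\delta,\qquad M=\lceil10N^2(2Ne)^K\Lambda\rceil,\\
\xi_k=\Xi a^{K-k},\qquad\sigma_k=(2N)^kN^2/M,\qquad\eta=e^{-K}/10 .
\end{gather*}
Then $a\xi_k=\xi_{k-1}$ and $\sigma_K\Lambda\le\eta$.

\begin{algorithm}
\caption{Fractional-Part Protocol}\label{alg}
\begin{algorithmic}[1]
\STATE Each agent $i$ publishes $w_i$.
\STATE Each agent privately becomes a liar with probability $\delta/(2N)$. A liar replaces its symbols in steps 3 and 4 by independent uniform ones.
\STATE Agent $i$ publishes $\theta_i$. Call the published vector $\hat\theta$.
\STATE For each $j$, agent $i$ publishes $z_{ij}=\lfloor M\xi_0(B_{\hat\theta}^{-1})_{ji}s_i\rfloor\bmod M$. Set $\mu_j^0=\sum_iz_{ij}/M\bmod1$.
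\FOR{$k=1,\dots,K$}
\STATE Agent $i$ draws Laplace noise $\zeta_i^k$ of scale $\sigma_k$ and publishes $\mu_i^k=\xi_ks_i-\theta_i\sum_{j\ne i}\mu_j^{k-1}+\zeta_i^k\bmod1$.
\ENDFOR
\STATE Let $\hat u_i$ be the least point of $[-1,1]$ such that $\xi_k\hat u_i$ is within $\eta$ of $\mu_i^k$ modulo 1 for $k=0,\dots,K$, or $0$ if there is none.
\STATE \textbf{Output:} $\hat x=G^{-1}\sum_i(w_i+\hat u_iy)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let $a$ be generic and $0<\delta\le1/2$. Algorithm~\ref{alg} is $(\alpha,\delta)$-accurate and $(\epsilon,\delta)$-private with
\[
\epsilon=\Lambda+N\log\frac{4NM^N}{\delta}=O\Big(\sqrt L+\log\frac1\delta\Big).
\]
\end{theorem}
\begin{proof}
Fix an input. The sum $\sum_{i,k}|\zeta_i^k|/\sigma_k$ consists of $NK$ independent standard exponential variables. By the Chernoff bound with parameter $1/2$, it exceeds $\Lambda-1$ with probability at most $\delta/2$. Call a run \emph{good} if this does not happen and nobody lies. A run is good with probability at least $1-\delta$.

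In a good run, $\mu_i^k\equiv\xi_ku_i+e_i^k\pmod1$ for real errors with $|e_i^0|\le N/M$ and, by (\ref{core}),
\[
e_i^k=\zeta_i^k-\theta_i\sum_{j\ne i}e_j^{k-1}.
\]
Let $E_k=\sum_i|e_i^k|/\sigma_k$. Then $E_0\le1$ and $E_k\le\frac12E_{k-1}+\sum_i|\zeta_i^k|/\sigma_k$. Therefore $E_k\le\Lambda$ and $\sum_kE_k\le2\Lambda$. In particular, $|e_i^k|\le\eta$.

\emph{Accuracy.} If $|u_i|\le1$, then $u_i$ passes the test in step 8. Let $\Delta=|\hat u_i-u_i|\le2$. Each number $\Xi a^k\Delta$ with $0\le k\le K$ is within $2\eta$ of an integer. Suppose that $\Delta\ge1/(2\Xi)$, and apply (\ref{approx}) with $x=1/(2\Xi\Delta)$. Then $\Xi\Phi(a)\Delta$ is within $1/4$ of $1/2$. It is also within $2\eta e^K=1/5$ of an integer, a contradiction. Thus $\Delta<1/(2\Xi)$ and $\|\hat x-x^*\|\le\alpha$.

\emph{Privacy.} Take a neighboring input with bits $\theta'$, and evaluate both transcript densities at the transcript of a good run. Step 1 is identical under the two inputs. Under $\theta'$, every outcome of steps 3 and 4 has probability at least $(\delta/(4NM^N))^N$, because all agents may lie.

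Given the past, the law of $\mu_i^k$ under $\theta$ is a wrapped Laplace law centered at $\xi_ku_i-\theta_i\sum_{j\ne i}e_j^{k-1}$. The same holds under $\theta'$ with $\theta_i'$ in place of $\theta_i$. Moving the center by $z$ changes the log-density by at most $|z|/\sigma_k$. So round $k$ adds at most $N\sum_j|e_j^{k-1}|/\sigma_k=E_{k-1}/2$ to the log-likelihood ratio, and all rounds add at most $\Lambda$. The likelihood ratio is therefore at most $e^\epsilon$ with probability at least $1-\delta$.
\end{proof}

\begin{remark}
Theorem~\ref{upper} is an asymptotic statement in the regime of large $\epsilon$, and step 3 usually shows the true bits. What $\epsilon$ limits is the strength of the adversary's evidence: a membership test with power $3/4$ has false-positive rate at least $e^{-\epsilon}/4$. For fixed $\delta$, this rate is $\exp(-O(\sqrt L))$ or more for Algorithm~\ref{alg}, whereas randomized response admits a test with rate $O(\alpha)$.
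\end{remark}

\section{Lower Bound Analysis}\label{lower}
Throughout this section $a$ is generic, $\gamma>1$ and $0<\beta<1/(2\gamma)$. Set all $w_i=0$, give agents $3,\dots,N$ zero inputs, and count their messages as those of agent 1. Write $p=(u,v)=(u_1,u_2)$ and
\[
U=\frac{u+av}{\sqrt{1+a^2}},\qquad V=\frac{v+au}{\sqrt{1+a^2}} .
\]
Depending on its bit, agent 1 knows $u$ or $U$, and agent 2 knows $v$ or $V$. When $p$ has independent coordinates and the entropies are finite, let
\[
S(p)=h(U)+h(V)-h(u)-h(v).
\]
This quantity is invariant under translation and dilation of $p$. The entropy power inequality gives $S\ge0$. Since $h(U)$ and $h(V)$ are at least $\max\{h(u),h(v)\}-O(1)$, we also have
\begin{equation}\label{balance}
|h(u)-h(v)|\le S(p)+O(1).
\end{equation}

The proof separates two ways of revealing the digits of $p$. Revealing them from coarse to fine costs a constant per digit. Revealing $\ell$ digits out of order forces a posterior with $S\ge\ell^{1/2-o(1)}$. A superadditive potential lets us add these costs.

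\subsection{A Single Posterior}
The first lemma says that if $S$ is small, then the coarse digits are nearly known or the fine digits are nearly uniform.

\begin{lemma}\label{static}
Let $p$ be bounded, with independent coordinates of variance at most $e^{2\ell}$, where $\ell\ge1$. Let $\kappa=S(p+Z)+1$. Then for all $r\ge1$,
\[
I(p;p+rZ)\le\big(I(p;p+Z)-2\log r\big)_++O(\kappa^\gamma\sqrt\ell).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a progression.} By (\ref{gauss}),
\[
S(p+Z)=\dd(u,-av)+\dd(v,-au)+O(1).
\]
Also $\dd(-av,\lambda u)=\dd(v,-au)+O(1)$. Hence $\dd(u,u)$, $\dd(u,\lambda u)$ and $|H_1(u)-H_1(v)|$ are all $O(\kappa)$. Apply Lemma~\ref{toset} to $u$ to obtain a set $A$. Then apply Lemma~\ref{freiman} to obtain a progression $P$ with parameter $D=\Theta(\kappa^\gamma)$. Note that $\log|A|=H_1(u)+O(\kappa)$.

\emph{Step 2: near invariance under $\lambda$.} The triangle inequality gives $\dd(X_A,\lambda X_A)=O(\kappa)$. So, for an independent copy $X_A'$, some value $x$ of $X_A-\lfloor\lambda X_A'\rfloor$ has probability at least $e^{-O(\kappa)}/|A|$. Equivalently, at least $e^{-O(\kappa)}|A|$ elements $b\in A$ satisfy $\lfloor\lambda b\rfloor+x\in A$. Among them choose a set $A_1$ that lies in one translate of $P$ and has $|A_1|\ge e^{-O(D)}|P|$.

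Write $E\prec F$ if $e^{O(D)}$ translates of $F+[-1,1]$ cover $E$. We have $|P+A_1|\le|P_2|\le e^{O(D)}|A_1|$. Ruzsa's covering lemma therefore gives $P\prec A_1-A_1$. Also $\lambda A_1\prec A\prec P$. Thus
\[
\lambda P\prec\lambda A_1-\lambda A_1\prec P_2\prec P.
\]
With $\hat P=P+[-1,1]$, it follows that $e^{O(D)}$ translates of $\hat P$ cover $\hat P+\lambda\hat P$. Let $\Sigma_k=\hat P+\lambda\hat P+\dots+\lambda^k\hat P$. Induction on $\Sigma_k=\hat P+\lambda\Sigma_{k-1}$ shows that $e^{O(Dk)}$ translates of $\hat P$ cover $\Sigma_k$. For $k\ge1$, its Lebesgue measure is thus at most $e^{O(Dk)}|A|$.

\emph{Step 3: concentration in an interval.} Let $k=\lceil C\sqrt\ell\rceil$, with $C$ from Definition~\ref{generic}. Since $H_{e^\ell}(u)=O(1)$, (\ref{coarse}) gives $H_{e^\ell}(X_A)=O(\kappa)$. Some interval of length $e^\ell$ therefore contains a fraction $e^{-O(\kappa)}$ of $A$. Inside it, choose $A_2\subset A$ that lies in one translate of $P_{e^{-k}/2}$ and has $|A_2|\ge e^{-O(Dk)}|A|$.

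The diameter $q$ of $A_2$ is at most $e^\ell$ and belongs to $P_{e^{-k}}$. So $cq\in P$ for every integer $|c|\le e^k$. By Definition~\ref{generic}, each point of $[0,q]$ is within distance 1 of $P+\lambda P+\dots+\lambda^kP$. Hence $[0,q]\subset\Sigma_k$, and
\[
\log(q+1)\le H_1(u)+O(Dk).
\]

Finally, $\dd(X_A,X_{A_2})\le\log|A-A|-\frac12\log(|A||A_2|)=O(Dk)$. Thus $\dd(u,X_{A_2})=O(Dk)$, and (\ref{coarse}) gives $H_{q+1}(u)=O(Dk)$. By (\ref{scales}),
\[
H_r(u)\le(H_1(u)-\log r)_++O(Dk).
\]
The same holds for $v$. Add the two bounds, and use (\ref{gauss}) and $|H_1(u)-H_1(v)|=O(\kappa)$.
\end{proof}

\subsection{The Whole Protocol}
Run an arbitrary protocol with $\theta=0$ and $p$ uniform on $[0,1]^2$. From now on $i,j,k\ge0$ denote real scales. Let $W$ be a planar Brownian motion independent of $(p,T)$, and put
\[
p^j=p+W(e^{-2j}).
\]
Let $u^j,v^j,U^j,V^j$ be the four linear forms of $p^j$. Let $\cG_t^i$ be generated by $T_t$ and by all $p^{i'}$ with $i'\le i$.

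The conditional law of $p$ given $\cG^i_t$ depends only on $(T_t,p^i)$. It is a product law, and a message changes only the sender's factor. Given $\cG_t^i$ and for $j>i$, the variable $p^j$ is a known translate and dilate of $p+\sigma_{ij}Z$, where $\sigma_{ij}=(e^{2j}-e^{2i})^{-1/2}$.

We compute the following quantities in the conditional law given $\cG_t^i$, so that they are bounded nonnegative random variables:
\begin{align*}
e_{ij}(t)&=I(p;p^j),&S_{ij}(t)&=S(p^j),\\
c_{ij}(t)&=I(m_{t+1};p^j\,|\,U^j),&g_{ij}(t)&=I(m_{t+1};V^j).
\end{align*}
The second line applies when agent 1 sends $m_{t+1}$. For agent 2, exchange $U$ and $V$. A message $m$ of agent 1 has $I(m;p^j)=I(m;u^j)$ and $I(m;v^j)=0$, and symmetrically for agent 2. Therefore
\begin{equation}\label{drift}
\E[S_{ij}(t+1)\,|\,\cG_t^i]=S_{ij}(t)+c_{ij}(t)-g_{ij}(t).
\end{equation}

A \emph{block} $(i,j,\tau_0,\tau_1)$ consists of scales $i<j$ and stopping times $\tau_0\le\tau_1$ of the filtration $\cG^i$. Its \emph{length} is $j-i$. Its \emph{progress} $\cM$ and \emph{cost} $\cC$ are
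\begin{align*}
\cM&=\E[e_{ij}(\tau_0)-e_{ij}(\tau_1)],\\
\cC&=\E\Big[\sum_{\tau_0\le t<\tau}g_{ij}(t)+S_{ij}(\tau)+\sum_{\tau\le t<\tau_1}c_{ij}(t)\Big].
\end{align*}
Here $\tau$ is any $\cG^i$-stopping time in $[\tau_0,\tau_1]$. By (\ref{drift}) and optional stopping, $\cC$ does not depend on $\tau$.

\begin{lemma}\label{super}
For $i<k<j$ and every such $\tau$,
\[
\cC(i,j,\tau_0,\tau_1)\ge\cC(i,k,\tau_0,\tau)+\cC(k,j,\tau,\tau_1).
\]
\end{lemma}
\begin{proof}
Condition on $\cG_t^i$. After a translation and dilation, $p^k$ equals $p^j+\sigma Z$ for some $\sigma>0$, with $Z$ independent of $(p^j,m_{t+1})$. Data processing gives $g_{ij}(t)\ge g_{ik}(t)$. For a message $m$ of agent 1,
\[
I(m;p^j|U^j)=I(m;p^j,p^k|U^j)\ge I(m;p^j|U^j,p^k),
\]
and similarly for agent 2. So $c_{ij}(t)\ge\E[c_{kj}(t)|\cG_t^i]$.

For $S$ we use a fibring argument of the kind found in \cite{ggmt}. Each form $F\in\{u,v,U,V\}$ has unit norm, so
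\[
h(F^j)+\tfrac12\log(2\pi e\sigma^2)=h(F^k)+h(F^j|F^k).
\]
We have $h(F^j|F^k)\ge h(F^j|p^k)$, with equality for $u$ and $v$ by independence. Hence $S_{ij}(t)\ge S_{ik}(t)+\E[S_{kj}(t)|\cG_t^i]$. Insert the three inequalities into the definition of $\cC$.
\end{proof}

The next lemma handles short blocks.

\begin{lemma}\label{short}
For every block of length $\ell\ge1$ and every $b>0$,
\[
\cM\le2+O\big(\ell\,(b^2\cC+b^{-2})\big).
\]
\end{lemma}
\begin{proof}
Let $\hat p_k(t)=\E[p\,|\,\cG_t^k]$. The I-MMSE identity \cite{gsv} states that the derivative of $I(p;\sqrt x\,p+Z)$ in $x$ is half the minimum mean square error. Together with the orthogonality of martingale increments, it gives
\[
\cM=\int_i^je^{2k}\,\E\|\hat p_k(\tau_1)-\hat p_k(\tau_0)\|^2\,dk .
\]
The integrand is at most $e^{2k}\E\|p-p^k\|^2=2$. We use this bound for $k>j-1$.

Fix $k\le j-1$ and let $Y=e^k(V^k-V^j)$, a centered Gaussian of variance at most 1. By the Brownian bridge formula,
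\[
\E[p^k-p^j\,|\,\cG_t^k]=(1-e^{2(k-j)})(p^k-\hat p_k(t)).
\]
A message of agent 1 moves only the first coordinate of $\hat p_k$. At such a message, the increment of $e^k\hat p_k$ is thus bounded by a constant times the absolute increment of $\E[Y|\cG_t^k]$.

Split $Y$ into $Y1_{|Y|\le b}$ and $Y1_{|Y|>b}$. Given $\cG_t^k$, the first part is a function of $V^j$. By Pinsker's inequality, its conditional mean has expected squared increment at most $2b^2g_{kj}(t)$. For the second part, the expected squared increments sum to at most $\E[Y^21_{|Y|>b}]\le3/b^2$.

Treat agent 2 in the same way with $U$. Lemma~\ref{super} with $\tau=\tau_0$ gives
\[
\E\sum_{\tau_0\le t<\tau_1}g_{kj}(t)\le\cC(k,j,\tau_0,\tau_1)\le\cC .
\]
So the integrand is $O(b^2\cC+b^{-2})$.
\end{proof}

A long block of small cost can be halved with little loss of progress.

\begin{lemma}\label{split}
Consider a block of length $2\ell\ge2$ and let $k=i+\ell$. There is a $\cG^i$-stopping time $\tau\in[\tau_0,\tau_1]$ with
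\begin{align*}
\cM\le{}&\cM(i,k,\tau_0,\tau)+\cM(k,j,\tau,\tau_1)\\
&+O(\ell^{1-\beta}\cC+\ell^{1/2+\beta\gamma}).
\end{align*}
\end{lemma}
\begin{proof}
Let $r=\sigma_{ik}/\sigma_{ij}=\sqrt{e^{2\ell}+1}$, and define
\[
\varphi(t)=e_{ik}(t),\qquad\psi(t)=2\log r-e_{ij}(t)+e_{ik}(t).
\]
In the conditional law, $\psi=h(p+\sigma_{ik}Z)-h(p+\sigma_{ij}Z)\ge0$. Also $\psi\le2\log r\le3\ell$. The chain rule gives $e_{ij}=e_{ik}+\E[e_{kj}|\cG_t^i]$. So the progress lost by splitting at $\tau$ is
\begin{equation}\label{loss}
\E[\varphi(\tau)-\varphi(\tau_1)]+\E[\psi(\tau)-\psi(\tau_0)].
\end{equation}

The quantity $e_{ij}$ is the sum of the two terms $I(u;u^j)$ and $I(v;v^j)$. By (\ref{balance}), they differ by at most $S_{ij}+O(1)$. Let $\tau$ be the first time in $[\tau_0,\tau_1]$ at which one term is at most $\log r$, or $\tau_1$ if there is no such time. Note that $\varphi-\psi=e_{ij}-2\log r$.

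If $\tau<\tau_1$, then $\varphi\le\psi+S_{ij}+O(1)$ at time $\tau$. If $\tau>\tau_0$, then the term that the last message left unchanged still exceeds $\log r$, so $\psi\le\varphi+S_{ij}+O(1)$ at time $\tau$. Since $\E S_{ij}(\tau)\le\cC$, the loss (\ref{loss}) is at most
\[
2\,\E\min\{\varphi(\tau),\psi(\tau)\}+2\cC+O(1).
\]

By Markov's inequality, $S_{ij}(\tau)>\ell^\beta$ with probability at most $\cC\ell^{-\beta}$. Likewise, $\E[\|p-p^i\|^2|\cG_\tau^i]>\ell e^{-2i}$ with probability at most $2/\ell$. On these two events, bound the minimum by $3\ell$. Otherwise $p/\sigma_{ij}$ has conditional variance at most $e^{6\ell}$. Lemma~\ref{static} then gives $\varphi\le(\varphi-\psi)_++O(\ell^{1/2+\beta\gamma})$, so the minimum is $O(\ell^{1/2+\beta\gamma})$.
\end{proof}

It remains to connect progress with accuracy and cost with privacy.

\begin{lemma}\label{top}
Let $\delta\le1/L$ and $1\le n\le L$. If a protocol with $t_*$ messages is $(\alpha,\delta)$-accurate and $(\epsilon,\delta)$-private, then the block $(0,n,0,t_*)$ has
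\[
\cM\ge2n-O(1),\qquad\cC=O(\epsilon+1).
\]
\end{lemma}
\begin{proof}
\emph{Progress.} Here $x^*=(u+v)G^{-1}y$. Accuracy and Fano's inequality give $H_{e^{-n}}(u+v\,|\,T)=O(1+\delta n)=O(1)$. Since $u$ and $v$ are independent given $T$, the same bound holds for each of them. By (\ref{gauss}),
\[
\E e_{0n}(t_*)\le I(p;p^n|T)=O(1).
\]
On the other hand, $\E e_{0n}(0)=I(p;p^n)-I(p;p^0)\ge2n-O(1)$. This proves the first claim. Since $S_{0n}\le2e_{0n}$, the second claim reduces to $\E\sum_tg_{0n}(t)=O(\epsilon+1)$.

\emph{Conditioning on small privacy loss.} Let $\PP$ be the law of $(p,T)$. Let $\PP_1$ and $\PP_2$ be its laws when only $\theta_1$, respectively only $\theta_2$, is set to 1. By privacy, the event $\{d\PP>2e^\epsilon d\PP_1\}$ has $\PP$-probability at most $2\delta$, and the same holds for $\PP_2$. Let $\Gamma$ indicate that neither event occurs, and put $\QQ=\PP(\cdot\,|\,\Gamma=1)$. Then $\QQ\le2\PP$, $\QQ\le4e^\epsilon\PP_1$ and $\QQ\le4e^\epsilon\PP_2$.

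Say that agent 1 owns the forms $u,U$ and that agent 2 owns $v,V$. For each form $F$, under one of $\PP,\PP_1,\PP_2$ the owner's messages are generated from $F$ and the past. The chain rule for the relative entropy from $\QQ$ to that law gives
\begin{equation}\label{paid}
\sum_{t:\ \text{owner of }F\text{ sends}}I_\QQ(m_t;p\,|\,F,T_{t-1})\le\epsilon+\log4 .
\end{equation}

Let $J_t=I_\QQ(u;U|T_t)+I_\QQ(v;V|T_t)$. Under $\QQ$, the density of $p$ on the unit square is at most 2, so $J_0=O(1)$. Suppose that agent 1 sends $m=m_t$. With all information taken under $\QQ$ and conditional on $T_{t-1}$, the chain rule gives
\begin{align}
I(m;p)&\le I(m;p|u)+I(m;p|U)+J_{t-1},\label{onemsg}\\
J_t-J_{t-1}&=I(m;p|u)+I(m;p|U)\nonumber\\
&\quad-I(m;v)-I(m;V).\nonumber
\end{align}
The first line uses $I(m;u)\le I(u;U)+I(m;u|U)$. The case of agent 2 is symmetric, and induction with (\ref{paid}) shows that all terms are finite.

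Let $F_t=V$ if agent 1 sends $m_t$, and let $F_t=U$ otherwise. Summing the second line and using (\ref{paid}), we obtain
\begin{equation}\label{diss}
\max_tJ_t+\sum_tI_\QQ(m_t;F_t|T_{t-1})=O(\epsilon+1).
\end{equation}

\emph{Returning to $\PP$.} We have
\begin{align*}
\E g_{0n}(t-1)&\le I(m_t;\Gamma|T_{t-1})+I(m_t;F_t^n|\Gamma,T_{t-1})\\
&\quad+I(m_t;p^0|F_t^n,\Gamma,T_{t-1}).
\end{align*}
The first terms sum to at most $\log2$. The third terms sum to at most $2I(p^n;p^0)=O(1)$, because $p^0$ is independent of $(T,\Gamma)$ given $p^n$. In the second terms, the event $\Gamma=1$ contributes $O(\epsilon+1)$, by (\ref{diss}) and data processing. The event $\Gamma=0$ contributes at most
\[
4\delta\big(I(T;U^n|\Gamma=0)+I(T;V^n|\Gamma=0)\big)=O(\delta n)=O(1),
\]
since $U$ and $V$ are bounded and the noise has variance $e^{-2n}$.
\end{proof}

\begin{theorem}\label{main}
Let $a$ be generic and $0<\beta<1/2$. For $\delta\le1/L$, every $(\alpha,\delta)$-accurate and $(\epsilon,\delta)$-private protocol has $\epsilon=\Omega(L^\beta)$. Consequently, for $e^{-\sqrt L}\le\delta\le1/L$, the optimal privacy loss $\epsilon^*$ satisfies
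\[
L^{1/2-o(1)}\le\epsilon^*\le O(\sqrt L).
\]
\end{theorem}
\begin{proof}
Choose $\gamma>1$ with $\beta\gamma<1/2$. Let $n$ be the largest power of two not exceeding $L$, and let $\ell_0$ be a constant power of two. Start from the block of Lemma~\ref{top}, and call its cost $\cC_0$. Halve blocks by Lemma~\ref{split} until all have length $\ell_0$. By Lemma~\ref{super}, the costs at each level sum to at most $\cC_0$. Applying Lemma~\ref{short} at the last level gives
\begin{align*}
2n-O(1)\le{}&C\sum_{\ell=\ell_0,2\ell_0,\dots,n/2}\big(\ell^{1-\beta}\cC_0+n\ell^{\beta\gamma-1/2}\big)\\
&+\frac{2n}{\ell_0}+C\ell_0b^2\cC_0+\frac{Cn}{b^2},
\end{align*}
where $C$ does not depend on $\ell_0$ or $b$. Both sums over $\ell$ are geometric. Fix $\ell_0$ and $b$ so large that the terms on the right without $\cC_0$ total at most $n$. Then $n-O(1)\le O(n^{1-\beta})\cC_0$, so $\cC_0=\Omega(n^\beta)$. Lemma~\ref{top} gives $\epsilon=\Omega(L^\beta)$. The upper bound is Theorem~\ref{upper}.
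\end{proof}

\begin{remark}
By (\ref{paid})--(\ref{diss}), each message carries $O(\epsilon+1)$ information about $p$ under $\QQ$. Accuracy and $\QQ\le2\PP$ give $I_\QQ(p;T)=\Omega(L)$. Hence $t_*(\epsilon+1)=\Omega(L)$, with no use of Lemma~\ref{freiman}. For $e^{-\sqrt L}\le\delta\le1/L$, Algorithm~\ref{alg} is therefore optimal up to a constant factor among protocols with $O(\sqrt L)$ messages. Its privacy loss also cannot be attained with $o(\sqrt L)$ messages.
\end{remark}

\section{Conclusion}\label{conclusion}
We have measured how far the privacy guarantee of P-ADMM can be improved once the loss caused by the model itself is set aside. For the membership of a generic target record, the answer is $\Theta(\log(1/\alpha))$ under zCDP and $(\log(1/\alpha))^{1/2+o(1)}$ under $(\epsilon,\delta)$-privacy, in the stated range of $\delta$. The lower bounds apply in particular to algorithms that protect all records. The protocol, in contrast, is built for one target and public matrices $G_i$. We have not removed the $o(1)$ from the exponent, and we have not settled the cases of constant $\delta$, rational leverage, or many targets at once.

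\appendix
\begin{proof}[Proof of Lemma~\ref{dioph}]
It suffices to treat almost every $\lambda\in(0,1)$. For nonzero $\Phi\in\mathbb Z[X]$, let $\mathsf M(\Phi)$ be the Mahler measure and put $\mathsf s(\Phi)=\deg\Phi+\log\mathsf M(\Phi)$. This size is additive under products, and $\mathsf M(\Phi)\le\|\Phi\|_1\le e^{\mathsf s(\Phi)}$.

We first recall a classical estimate (see \cite{nesterenko}), with its proof. For almost every $\lambda$ there is $C_1$ such that
\begin{equation}\label{type}
|\Phi(\lambda)|\ge e^{-C_1\mathsf s(\Phi)^2}\quad\text{for all nonzero }\Phi .
\end{equation}
By additivity, it is enough to consider irreducible $\Phi$ of degree $k\ge1$. Let $\mathsf s(\Phi)\le m$ for an integer $m$, and let $z$ be the root nearest to $\lambda$. Then $|\Phi'(z)||\lambda-z|\le2^{k-1}|\Phi(\lambda)|$. The resultant of $\Phi$ and $\Phi'$ is a nonzero integer, so
\[
1\le|\Phi'(z)|\big(\|\Phi'\|_1\mathsf M(\Phi)\big)^{k-1}\le|\Phi'(z)|e^{3m^2}.
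\]
Thus $|\lambda-z|\le e^{4m^2}|\Phi(\lambda)|$. These polynomials have $e^{O(m^2)}$ roots in total. The Borel--Cantelli lemma now gives (\ref{type}) for almost every transcendental $\lambda$.

Next, apply the pigeonhole principle to the polynomials of degree less than $k$ with coefficients in $\{0,\dots,2^k-1\}$. For large $k$, it gives a nonzero $\Phi$ with $\mathsf s(\Phi)\le3k$ and $|\Phi(\lambda)|\le e^{-k^2/2}$. Take $k=\lfloor\sqrt{t/(9C_1)}\rfloor$ and use (\ref{type}). For suitable constants $t_0\ge1$ and $c\in(0,1)$, every $t\ge t_0$ then has a polynomial with
\[
\mathsf s(\Phi)=O(\sqrt t),\qquad e^{-t}\le|\Phi(\lambda)|\le e^{-ct}.
\]
Repeat with $t+\log|\Phi(\lambda)|\in[0,(1-c)t]$ in place of $t$, until this number falls below $t_0$. The size bounds decrease geometrically. So the product of the polynomials has size $O(\sqrt t)$, and its absolute value at $\lambda$ lies in $[e^{-t},e^{t_0-t}]$.

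Taking $t=t_0+\log(1/x)$ and adjusting the sign, we obtain for each $x\in(0,1]$ a polynomial with
\[
e^{-t_0}x\le\Phi(\lambda)\le x,\qquad\mathsf s(\Phi)=O\big(\sqrt{1+\log(1/x)}\big).
\]
Subtract such values from $x$ repeatedly until the remainder is at most $e^{-\ell}$. Each step multiplies the remainder by at most $1-e^{-t_0}$, so there are $O(\ell)$ steps. The sum of the polynomials used has degree $O(\sqrt\ell)$ and norm $e^{O(\sqrt\ell)}$.
\end{proof}

\end{document}
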